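# PRESCRIBING THE ORDERS OF ALL BOOLEAN COMBINATIONS OF PERCEPTRONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bruce and Easdown showed that all the AND/OR formulae in $m$ predicates of order 1 can have large order (threshold degree) at once. We determine which orders the Boolean combinations of such predicates can have simultaneously, when orders below 2 are counted as 2. The only constraint is subadditivity under exclusive-or. Every subadditive assignment of integers that is 0 on constants, 1 on literals and at least 2 elsewhere is attained exactly. For fixed $m$ this takes $O(D\cdot100^{\log^*D})$ input bits, where $D$ is the largest order, and at least $D$ bits are necessary. A second construction, of polynomial size for fixed $m$, gives a version with two levels, easy and hard, that also holds for approximation and for networks of perceptrons.

2020 *Mathematics subject classification*: 68Q17, 68Q06.

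## 1. Introduction

A perceptron of order $d$ decides a predicate by the sign of a polynomial of degree $d$ in its input bits. Minsky and Papert [10, Chapter 4] found that a conjunction of two predicates of order 1, or halfspaces, can have arbitrarily large order. Bruce and Easdown [6] drew attention to the problem of controlling several combinations of the *same* predicates. They gave predicates of order 1 for which all $2^{m-1}$ formulae

$$(\cdots((\psi_1*\psi_2)*\psi_3)\cdots)*\psi_m,\qquad\text{each }*\text{ being }\wedge\text{ or }\vee,$$

have large order.

Later work measured how large the order becomes. A conjunction of two majorities on $N$ bits has order $\Theta(\log N)$ [4, 11, 13], and Sherstov [14, 15] reached $\Theta(N)$ with other halfspaces. Bun and Juvekar [7] recently proved an analogue for sign-rank. In these results the predicates read disjoint sets of bits, and the aim is to make a combination hard. They leave open how the orders of different combinations of the same predicates are related.

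One relation comes from multiplying polynomials:

$$\operatorname{ord}(\phi\oplus\phi')\le\operatorname{ord}\phi+\operatorname{ord}\phi'.\tag{1}$$

Since $(\psi_1\wedge\psi_2)\oplus(\psi_1\vee\psi_2)=\psi_1\oplus\psi_2$, the conjunction and disjunction of two halfspaces have orders differing by at most 2. Thus simultaneous hardness is automatic when $m=2$.

We prove that there is no other relation, provided orders below 2 are counted as 2 (Theorem 4 and Corollary 5). The orders of all $2^{2^m}$ combinations can be prescribed, and for fixed $m$ the number of bits is within a factor $O(100^{\log^*D})$ of the trivial lower bound $D$. Here $\log^*$ is the iterated logarithm. For example, three halfspaces on $N$ bits can have pairwise intersections that are halfspaces and a triple intersection of order $\Omega(N/100^{\log^*N})$. The reverse can also happen. Theorem 7 treats approximation and networks, with a polynomial bound on the number of bits for fixed $m$.

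The method is to let the input contain a proof that the desired identities hold. One linear equation checks the proof, but polynomials of low degree learn nothing from it. The hiding of residues in a halfspace comes from Sherstov [14, 15]. We combine it with Chinese remainder secret sharing [2] and the idea of a private circuit [8]; secret sharing was linked to polynomial degree in [5]. Reducing signs to those of one monomial is the principle behind fans in real geometry [1]. Section 4 uses the digit expansions of [13], an isolation argument as in [9], and a dimension count in the tradition of [3]. Lemma 9 is a close relative of the recent Gotsman–Linial theorem [12]. All that we need is proved below.

## 2. Preliminaries

Let $R$ be a finite set of 0–1 variables, the *retina*. A *predicate* is a function $\phi:\{0,1\}^R\to\{0,1\}$. A real polynomial $P$ *represents* $\phi$ if $(-1)^{\phi(x)}P(x)>0$ for all $x$. The *order* $\operatorname{ord}\phi$ is the least degree of such a polynomial. This agrees with the original definition by [10, 1.5.3].

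Let $\mathcal B_m$ be the $\mathbb F_2$-space of Boolean functions of $z=(z_1,\dots,z_m)$. Let $\mathcal A_m\subseteq\mathcal B_m$ consist of the $2^{m-1}$ AND/OR formulae above. For $F\in\mathcal B_m$ and predicates $\psi=(\psi_1,\dots,\psi_m)$, the composite predicate is written $F(\psi)$. The constant vectors are $\mathbf 0$ and $\mathbf 1$.

A *form* is an affine function with integer coefficients. A *system* is a finite set of 0–1 variables with finitely many equations between forms. Its *size* is the number of variables.

**THEOREM 1 (Extension).** *Let $x\mapsto z(x)$ map the solutions of a system on $R$ to $\{0,1\}^m$. This map extends to predicates $\psi$ on $R$ with the following property. Suppose that $G\in\mathcal B_m$ and that a polynomial $P$ of degree at most $d$, where $d\ge1$, has sign $(-1)^{G(z(x))}$ at every solution. If $d\ge2$ or $G(\mathbf 0)\ne G(\mathbf 1)$, then $\operatorname{ord}G(\psi)\le d$.*

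PROOF. Write the equations as $L_i=0$. For a large integer $B$, the form $L=\sum_iB^iL_i$ vanishes exactly at the solutions. Put $\psi=\mathbf 1$ where $L>0$ and $\psi=\mathbf 0$ where $L<0$. For large $\Lambda$, the predicate $G(\psi)$ is represented by $P+(-1)^{G(\mathbf 1)}\Lambda L$ if $G(\mathbf 0)\neq G(\mathbf 1)$, and by $P+(-1)^{G(\mathbf 1)}\Lambda L^2$ otherwise. ∎

We next describe how to reduce a form $f$ in $n$ variables modulo $M$. Let $\bar f$ be obtained by reducing all coefficients, including the constant term, into $[0,M)$. Introduce $n+1$ new variables $u_i$, called a *counter*, and put

$$f^{[M]}=\bar f-M\sum_i u_i .$$

Each reduction has its own counter. At every 0–1 point,

$$f^{[M]}\equiv f\pmod M,\qquad |f^{[M]}|\le(n+1)M.\tag{2}$$

Suppose the old variables have been assigned, and $v\equiv f\pmod M$ with $|v|<M$. Then $(\bar f-v)/M$ is an integer in $[0,n+1]$. To *steer* $f^{[M]}$ to $v$ is to choose the counter uniformly among the assignments with this many ones. Different counters are chosen independently.

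If a counter has $w$ ones, a product of $k$ distinct variables from it has mean $\binom wk/\binom{n+1}k$. This gives the following observation.

(S) *Averaging a polynomial of degree $d$ over steered counters gives a fixed polynomial, of total degree at most $d$, in the old variables and the target values $v$.*

An *$(M,D)$-multiplier* is a system with three forms $a,b,c$ such that:

1. $ab\equiv c\pmod M$ at every solution;
2. for each pair of residues $(\alpha,\beta)$ there is a random solution with $a\equiv\alpha$ and $b\equiv\beta\pmod M$, and the joint law of any $D$ or fewer variables does not depend on $(\alpha,\beta)$.

To *run* the multiplier on $(\alpha,\beta)$ is to draw this random solution. Let $S(D)$ be the least number such that $(M,D)$-multipliers of size at most $S(D)$ exist for all $2\le M\le2^D$.

**THEOREM 2 (Hidden multiplication).** $S(D)=O(D\cdot100^{\log^*D})$.

PROOF. We begin with a crude multiplier. For $0\le i,j\le D$ take $M^2$ variables indexed by the pairs $(s,t)\in\{0,\dots,M-1\}^2$, and require exactly one of them to be 1. Further linear equations say that the selected $s$ depends only on $i$, and the selected $t$ only on $j$. Then

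$$a=\sum_is_i,\qquad b=\sum_jt_j,\qquad c=\sum_{i,j}s_it_j$$

are forms in these variables, and $ab=c$. Choose the $s_i$ and $t_j$ uniformly, subject to $a\equiv\alpha$ and $b\equiv\beta$. Any $D$ variables depend on at most $D$ of the $s_i$ and $D$ of the $t_j$, and these are independent and uniform. Hence

$$S(D)\le(D+1)^24^D.\tag{3}$$

Now let $D$ be large and $\ell=\lceil2\log_2D\rceil$. By the prime number theorem there is a set $\mathcal P$ of $\lceil13D/(\ell-1)\rceil\le14D/\ell$ primes in $(2^{\ell-1},2^\ell]$, none dividing $M$. Their product $M_3$ exceeds $2^{13D}$. It has divisors $M_1\in[2^{4D},2^{5D}]$ and $M_2\in[2^{8D},2^{9D}]$.

For each $p\in\mathcal P$ take a $(p,\ell)$-multiplier with forms $a_p,b_p,c_p$, on its own variables. There are $n\le14(D/\ell)S(\ell)$ of these *inner* variables, and $n+1\le2^D$ by (3). Applying the Chinese remainder theorem to coefficients gives forms $a_*,b_*,c_*$ congruent to $a_p,b_p,c_p$ modulo each $p$. Put

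$$a=a_*^{[M_1]},\qquad b=b_*^{[M_1]},\qquad c=c_*^{[M_2]},$$

and add the equations

$$a=a_*^{[M_3]},\qquad b=b_*^{[M_3]},\qquad c=c_*^{[M_3]}.$$

At a solution $ab\equiv c\pmod{M_3}$, while $|ab-c|\le2^{12D}+2^{10D}<M_3$ by (2). Thus $ab=c$, which proves property 1.

For property 2, let $\mathcal Q$ be the set of products of at most $D/\ell$ distinct primes of $\mathcal P$. It has at most $2^D$ members, each at most $2^D$. Let $U$ be a sum of independent random integers, with $D+1$ summands uniform on $\{0,\dots,MQ-1\}$ for each $Q\in\mathcal Q$. Then $0\le U<2^{4D}$.

Fix $Q\in\mathcal Q$ and $i\le D$, and expand $U^i$ into products of summands. Each product omits a summand belonging to $Q$. It is therefore independent of $U\bmod MQ$, which is uniform. Since $M$ and $Q$ are coprime, every function $g$ of period $Q$ satisfies

$$\mathbb E\,[\,U^ig(U)\mid U\equiv\alpha\ (\mathrm{mod}\ M)\,]=\mathbb E[U^i]\;\mathbb E[g(U)].\tag{4}$$

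Let $A,B$ be independent copies of $U$, conditioned to be congruent to $\alpha,\beta$ modulo $M$. Run the inner multipliers independently on $(A\bmod p,\ B\bmod p)$. Steer both reductions of $a_*$ to $A$, both of $b_*$ to $B$, and both of $c_*$ to $AB$. The result is a solution with the required residues.

It remains to show that the mean of a monomial of degree at most $D$ does not depend on $(\alpha,\beta)$. By (S) it suffices to consider $A^iB^j\mu$, where $i,j\le D$ and $\mu$ is a product of at most $D$ inner variables. Given $A$ and $B$, the mean of $\mu$ factors over the primes. A prime contributing at most $\ell$ variables gives a constant factor. There are at most $D/\ell$ other primes, so the conditional mean is a function of $(A\bmod Q,\ B\bmod Q)$ for one $Q\in\mathcal Q$. Such a function is a sum of products $g(A)g'(B)$ with $g,g'$ of period $Q$, and (4) applies.

The system has size $7n+6$. Hence $S(D)/D\le100\,S(\ell)/\ell$ for large $D$. After $\log^*D+O(1)$ iterations the argument is bounded, and (3) finishes the proof. ∎

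The last tool takes the place of the compactness argument in [6].

**THEOREM 3 (Dominant term).** *Let $q(t)=\sum_{\kappa\in\mathbb Z^K}q_\kappa t^\kappa$ be a nonzero real Laurent polynomial, and let $\rho\ge(4K+1)^2$. There is a $\kappa$ with $q_\kappa\ne0$ such that $q(t)$ has the sign of $q_\kappa t^\kappa$ whenever $t_j=\pm\rho^{\kappa_j}$ for all $j$.*

PROOF. Choose $\kappa$ to maximize $|q_\kappa|\rho^{\|\kappa\|^2/2}$, where the norm is Euclidean. At the stated points,

$$|q_\lambda t^\lambda|=|q_\lambda|\rho^{\lambda\cdot\kappa}\le|q_\kappa t^\kappa|\,\rho^{-\|\lambda-\kappa\|^2/2}.$$

The sum of the last factor over $\lambda\ne\kappa$ is at most $\big(1+2/(\sqrt\rho-1)\big)^K-1\le e^{1/2}-1<1$. ∎

## 3. The main theorem

A *price list* consists of functions $G_1,\dots,G_K\in\mathcal B_m$ and positive integers $d_1,\dots,d_K$, such that $G_j(\mathbf 0)\ne G_j(\mathbf 1)$ whenever $d_j=1$. The *cost* of $F\in\mathcal B_m$ is

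$$\nu(F)=\min\Big\{\sum_{j\in J}d_j\ :\ F\oplus\bigoplus_{j\in J}G_j\text{ is constant}\Big\},$$

or $\infty$ if there is no such set $J$.

**THEOREM 4.** *Consider a price list with all $d_j\le D$, whose functions are computed by a circuit of $s$ two-input NAND gates. Put $E=\lceil D\log_2(2K)\rceil$. There are predicates $\psi_1,\dots,\psi_m$ on a retina of size*

$$O\big((m+s+K)\,E\cdot100^{\log^*E}\big)$$

*such that, for every $F\in\mathcal B_m$, the order of $F(\psi)$ equals $\nu(F)$ if $\nu(F)\le D$, and exceeds $D$ otherwise.*

In particular $\psi_i$ has order 1 if $z_i$ is listed at price 1. We draw the consequences first.

**COROLLARY 5 (the classification).** *Let $\nu:\mathcal B_m\to\{0,1,\dots,D\}$ vanish exactly on the constants, and suppose that $\nu(F)=1$ implies $F(\mathbf 0)\ne F(\mathbf 1)$. There are predicates with $\operatorname{ord}F(\psi)=\nu(F)$ for all $F$ if and only if*

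$$\nu(F\oplus G)\le\nu(F)+\nu(G)\quad\text{for all }F,G.$$

*For fixed $m$, a retina of size $O(D\cdot100^{\log^*D})$ suffices.*

PROOF. Necessity is (1). For sufficiency, list every nonconstant $F$ at price $\nu(F)$. By subadditivity its cost equals its price. ∎

The hypotheses on the values 0 and 1 lose nothing about larger orders. Start with any predicates of order 1. For every $F$ other than a constant or a literal, replace $\operatorname{ord}F(\psi)$ by $\max(2,\operatorname{ord}F(\psi))$. The result is still subadditive, and it satisfies those hypotheses. So Corollary 5 describes all the functions $F\mapsto\max(2,\operatorname{ord}F(\psi))$ that occur.

**COROLLARY 6.** (a) *The orders of the $2^m-1$ conjunctions $\bigwedge_{i\in I}\psi_i$, for nonempty $I$, can be arbitrary positive integers.*

(b) *Let $\mathcal E\subseteq\mathcal A_m$ and $D\ge1$. There are predicates of order 1 for which every formula in $\mathcal E$ has order 1, while every formula outside the linear span of $\mathcal E\cup\{1,z_1,\dots,z_m\}$ has order greater than $D$.*

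PROOF. For (a), list the conjunctions at the desired prices. They are linearly independent modulo the constants, so each costs its price. For (b), list $\mathcal E$ and the variables at price 1. ∎

By (1), the formulae inside the span in (b) have order at most $m+|\mathcal E|$ for any such predicates, so (b) is best possible. When $m=3$, the only linear relation modulo affine functions is that the four formulae sum to $z_1\oplus z_2$. The formulae of unbounded order can therefore be any subset of the four, except a subset with one element.

PROOF OF THEOREM 4. Let $\rho$ be the least power of 5 that is at least $(4K+1)^2$, and put $T=\rho^{2D}$. By Theorem 2 there is an integer $h=O(E)$ with $h\ge D$, $2^h>T$ and $2^h>S(5h)$. Put $M'=2^h$ and $M=2^{5h}$.

*The system.* Take a $(2,D)$-multiplier for each input and each gate of the circuit. An input carries the form $a$ of its multiplier, and a gate carries the form $1-c$. If a gate is fed by the forms $f$ and $f'$, impose

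$$(a-f)^{[2]}=0,\qquad(b-f')^{[2]}=0.$$

For a solution $x$, let $z(x)$ consist of the input forms modulo 2. The form $g_j$ carried by the $j$th output then satisfies $g_j\equiv G_j(z(x))\pmod2$.

For each $j$ take a set $W_j$ of $d_j-1$ new variables, with sum $w_j$, and an $(M,5h)$-multiplier with forms $a_j,b_j,c_j$. Put $y_j=a_j^{[M']}$ and $y_j'=b_j^{[M']}$, and impose

$$a_j^{[M]}=y_j,\qquad b_j^{[M]}=y_j',\qquad c_j^{[M]}=T,\qquad(a_j-1-2w_j-2g_j)^{[4]}=0.\tag{5}$$

Each reduction involves at most two multipliers and one set $W_j$, so the system has the stated size. Let $\psi$ be the extension of $z(x)$ given by Theorem 1.

*The upper bound.* At a solution, $|y_j|,|y_j'|\le2^{2h}$ by (2), and $y_jy_j'\equiv T\pmod M$. Hence $y_jy'_j=T$. So $|y_j|$ is a power of 5, and $y_j$ is congruent modulo 4 to its own sign. The last equation in (5) shows that this sign is $(-1)^{w_j+G_j(z(x))}$. Thus

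$$y_j\prod_{u\in W_j}(1-2u)$$

has degree at most $d_j$ and sign $(-1)^{G_j(z(x))}$. Theorem 1 gives $\operatorname{ord}G_j(\psi)\le d_j$. By (1), $\operatorname{ord}F(\psi)\le\nu(F)$ for every $F$.

*The lower bound.* Suppose $P$ represents $F(\psi)$ and has degree $d\le D$. We must show that $\nu(F)\le d$.

Fix $z\in\{0,1\}^m$, a vector $\alpha\in\{-D,\dots,D\}^K$, and values for the variables in $W=\bigcup_jW_j$. Put

$$t_j=(-1)^{G_j(z)}\rho^{\alpha_j},\qquad Y_j=(-1)^{w_j}\rho^Dt_j,\qquad Y_j'=(-1)^{w_j}\rho^Dt_j^{-1}.\tag{6}$$

The numbers $Y_j,Y_j'$ are integers with product $T$.

Run all the multipliers independently: that of input $i$ on $(z_i,0)$, that of a gate on the two bits it receives when the circuit is evaluated at $z$, and the $j$th large multiplier on $(Y_j,Y_j')$. Steer $a_j^{[M']}$ and $a_j^{[M]}$ to $Y_j$, steer $b_j^{[M']}$ and $b_j^{[M]}$ to $Y_j'$, steer $c_j^{[M]}$ to $T$, and steer the other reductions to 0. This produces a random solution $x$ with $\psi(x)=z$. Consequently $\mathbb EP(x)$ has sign $(-1)^{F(z)}$.

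By (S), averaging over the counters just steered leaves a fixed polynomial of degree at most $d$ in $Y$, $Y'$, $W$ and the variables of the multipliers. Averaging over the multipliers replaces each monomial in their variables by a constant independent of $z$, $\alpha$ and $W$. Hence

$$\mathbb EP(x)=p(Y,Y',W)$$

for one fixed polynomial $p$ of degree at most $d$.

Now substitute (6) and average uniformly over $W$. The result is a Laurent polynomial $q(t)$ which has sign $(-1)^{F(z)}$ at every point $t$ in (6). In particular $q\neq0$.

Consider a monomial $Y^\beta Y'^{\gamma}\mu$ of $p$, where $\mu$ is a monomial in $W$. It contributes to the coefficient of $t^\kappa$, where $\kappa=\beta-\gamma$. Its contribution is a multiple of the mean of $\mu\prod_{\kappa_j\text{ odd}}(-1)^{w_j}$. This mean vanishes unless $\mu$ contains all of $W_j$ for each $j$ with $\kappa_j$ odd. Therefore $q_\kappa\ne0$ implies

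$$\sum_j|\kappa_j|+\sum_{\kappa_j\text{ odd}}(d_j-1)\le d.\tag{7}$$

Take $\kappa$ from Theorem 3. By (7) we may put $\alpha=\kappa$. For every $z$ we then have

$$(-1)^{F(z)}=\operatorname{sgn}(q_\kappa)\prod_{\kappa_j\text{ odd}}(-1)^{G_j(z)}.$$

Thus $\nu(F)\le\sum_{\kappa_j\text{ odd}}d_j\le d$, again by (7). ∎

## 4. Networks and approximation

Averaging a polynomial is useful only when its sign is known everywhere. That information is missing for an approximation, and for a single unit inside a network. The next theorem covers both situations. It distinguishes only easy combinations from hard ones, and its retina is larger.

**THEOREM 7.** *Let $V$ be a subspace of $\mathcal B_m$ containing $1,z_1,\dots,z_m$. Let $D\ge2$ and $0<\varepsilon<1$. There are predicates $\psi_1,\dots,\psi_m$ of order 1, on a retina of size at most $(|V|D/\varepsilon)^C$ for an absolute constant $C$, and a random family of inputs $(X_z)_{z\in\{0,1\}^m}$ with $\psi(X_z)=z$, such that:*

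1. *$F(\psi)$ has order at most 2 for every $F\in V$;*
2. *for each predicate $\phi$ of order at most $D$, the function $z\mapsto\phi(X_z)$ lies in $V$ with probability at least $1-\varepsilon$.*

**COROLLARY 8.** *For these predicates and any $F\in\mathcal B_m$ the following hold.*

(a) *Let $k<1/\varepsilon$ and $H\in\mathcal B_k$. Then $F(\psi)=H(\phi_1,\dots,\phi_k)$ for some predicates $\phi_i$ of order at most $D$ if and only if $F=H(F_1,\dots,F_k)$ for some $F_i\in V$.*

(b) *Draw $z$ from any distribution, independently of the family, and put $\delta=\min_{G\in V}\Pr[G(z)\ne F(z)]$. The least probability with which a predicate of order at most $D$ differs from $F(\psi)$ at $X_z$ lies in $[\delta-\varepsilon,\delta]$.*

PROOF. Property 1 supplies the required predicates in both parts. Conversely, in (a), some outcome puts all $k$ functions $z\mapsto\phi_i(X_z)$ in $V$. In (b), the conditional error is at least $\delta$ on an event of probability at least $1-\varepsilon$. ∎

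For example, let $m\ge2$ and let $V$ consist of the functions of degree less than $m$ over $\mathbb F_2$. Every combination of $m-1$ of the $\psi_i$ then has order at most 2. Each formula in $\mathcal A_m$ has degree $m$, so for uniform $z$ every predicate of order at most $D$ errs on it with probability at least $2^{-m}-\varepsilon$. Moreover $\psi_1\wedge\dots\wedge\psi_m$ is not a disjunction of fewer than $1/\varepsilon$ such predicates.

The proof needs a substitute for the Group Invariance Theorem that applies to predicates with no symmetry. This is Lemma 11.

In the first two lemmas, $P$ is a nowhere zero polynomial map of degree at most $D$ from $\{0,1\}^n$ to a Euclidean space. The point $x$ and the index $i$ are uniform, and $x^i$ is $x$ with its $i$th bit changed. Let $\gamma(u,v)$ be the sine of the angle between $u$ and $v$, and put

$$\eta(u,v)=\frac{\|u-v\|}{\sqrt{2\|u\|^2+2\|v\|^2}}.$$

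**LEMMA 9.** $\mathbb E\,\gamma(P(x),P(x^i))^2\le16D/\sqrt n$.

PROOF. Let $\Pi$ be the orthogonal projection onto functions of degree at most $k=\lfloor(n-1)/2\rfloor$. It acts coordinatewise on vector-valued functions. Let $\Omega$ project the value at each $x$ onto $P(x)^\perp$.

For a Fourier character $\chi_I$ we have $\Pi(\chi_IP)=(\Pi\chi_I)P$ unless $k-D<|I|\le k+D$. So the map $f\mapsto\Omega\Pi(fP)$, on scalar functions $f$, has rank at most $2D\,2^n/\sqrt n$. The map $f\mapsto\Omega\Pi(fP/\|P\|)$ has the same rank and has operator norm at most 1. Its squared Hilbert–Schmidt norm is therefore

$$\sum_{x,y}\Pi_{xy}^2\,\gamma(P(x),P(y))^2\le2D\,2^n/\sqrt n.$$

For each of the $n2^n$ ordered pairs of neighbours, $\Pi_{xy}=2^{-n}\binom{n-1}k\ge1/\sqrt{8n}$. The lemma follows. ∎

**LEMMA 10.** $\mathbb E\,\eta(P(x),P(x^i))^2\le121\,D\,n^{-1/6}$.

PROOF. Put $t=\lceil n^{1/6}\rceil$ and choose distinct random indices $i_1,\dots,i_t$. Let $f_j(x)$ list the values of $P$ at the $2^j$ points obtained from $x$ by changing bits among $i_1,\dots,i_j$. For such a list $f$, let $\Delta f$ be its odd part in direction $i_1$, and put $a(f)=\|\Delta f\|/\|f\|$. Then $a(f_1)=\eta(P(x),P(x^{i_1}))$.

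For $j\ge2$ write $f_j=(u,v)$, where $u=f_{j-1}(x)$ and $v=f_{j-1}(x^{i_j})$. Put $\gamma_j=\gamma(u,v)$. Then $f_j$ is within $\gamma_j\|f_j\|$ of a vector $(u,\lambda u)$, and $a((u,\lambda u))=a(u)$. Since $\Delta$ is an orthogonal projection,

$$a(f_{j-1})\le a(f_j)+2\gamma_j.$$

Condition on $i_1,\dots,i_{j-1}$ and on these bits of $x$. Then $f_{j-1}$ is a polynomial map of degree at most $D$ in at least $n/2$ variables. Lemma 9 gives $\mathbb E\gamma_j^2\le25D/\sqrt n$.

Finally, $f_t$ has degree at most $D$ on its subcube. By Parseval's identity, the squared norms of its $t$ odd parts sum to at most $D\|f_t\|^2$. By symmetry $\mathbb E\,a(f_t)^2\le D/t$. Minkowski's inequality now gives

$$\big(\mathbb E\,a(f_1)^2\big)^{1/2}\le\sqrt{D/t}+10(t-1)\sqrt D\,n^{-1/4}\le11\sqrt D\,n^{-1/12}.\qquad∎$$

Now take $B$ blocks of $2n$ variables, and let $1\le r<n$. Let $\omega$ order each block uniformly and independently. In each block call the first $2r$ positions *free*, set the next $n-r$ to 1, and set the last $n-r$ to 0. For $c\in\{-r,\dots,r\}^B$, complete this to a point $X_\omega(c)$ by setting just the first $r+c_i$ free positions of block $i$ to 1. That block then has $n+c_i$ ones.

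**LEMMA 11 (Local invariance).** *Let $P$ be a real polynomial of degree at most $D$ with no zero on the cube. There are polynomials $Q_\omega$ of degree at most $D$ in $B$ variables such that, for each fixed $c$,*

$$\Pr_\omega\big[\operatorname{sgn}P(X_\omega(c))\ne\operatorname{sgn}Q_\omega(c)\big]\le2000\,BrD\,(n-r)^{-1/6}.$$

PROOF. Let $J$ be the set of assignments to the free positions with $r+c_i$ ones in block $i$. Let $f$ be the function induced by $P$ on $J$, and let $Q_\omega(c)=\bar f$ be its mean. As in (S), this is a polynomial in $c$ of degree at most $D$. Put $\beta=\|f-\bar f\|/\|f\|$.

By Chebyshev's inequality, the fraction of $J$ on which $f$ and $\bar f$ differ in sign is at most $\min(1,\beta^2/(1-\beta^2))\le2\beta^2$. Permuting free positions within blocks preserves both $Q_\omega$ and the law of $\omega$. So the probability in question is at most $2\mathbb E\beta^2$.

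Let $\tau$ transpose two free positions in one block. Condition on the other blocks and on the occupants of the other free positions. The roles of the remaining $2(n-r+1)$ variables can be generated as follows. Pair them at random, select one member of each pair, and distinguish a random pair. Its selected and unselected members occupy the two positions, in that order. The other selected variables are set to 1 and their partners to 0.

Let $u$ list the values of $f$ with $(1,0)$ in these positions, and let $v$ list those with $(0,1)$. If the lists are empty then $\tau f=f$. Otherwise, given the pairing, $u$ is a polynomial map of degree at most $D$ in the selections, and $v$ is its value after one random selection is changed. Lemma 10 gives

$$\mathbb E\,\frac{\|f-\tau f\|^2}{\|f\|^2}\le4\,\mathbb E\,\eta(u,v)^2\le484\,D\,(n-r)^{-1/6}.\tag{8}$$

Number the $2rB$ free positions. Let $\Pi_j$ average over the block-preserving permutations of the first $j$ of them. These are nested orthogonal projections, and the last sends $f$ to $\bar f$. Decomposing into cosets gives

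$$\Pi_{j-1}f-\Pi_jf=\Pi_{j-1}\,\mathbb E_\tau(f-\tau f),$$

where $\tau$ ranges over the identity and the transpositions of $j$ with an earlier position in its block. These differences are mutually orthogonal. Hence $\mathbb E\beta^2$ is at most $2rB$ times the bound in (8), as required. ∎

PROOF OF THEOREM 7. Write $V=\{G_1,\dots,G_K\}$, so that $K>2^m$. Put $A=\lceil48DK/\varepsilon\rceil$. Let $\rho$ be the least power of 5 that is at least $(8D+1)^K$, and put $T=\rho^{2A}$. The parameters $g,L,r,n$ will be fixed at the end, with $2^g\ge\max(T,n)$.

*The system.* We use integer unknowns in $[-n,n]$. Each of $2K$ quantities $y_j,y_j'$ is defined as a sum $\sum_{k=0}^g2^kc_k$ in its own unknowns. There is also an unknown $Z_a$ for each $a\in\{0,1\}^m$. Impose the congruences

$$\begin{aligned}
&y_jy_j'\equiv T\pmod p&&\text{for each of the first }4g+3\text{ primes }p,\\
&\textstyle\sum_aZ_a\equiv1,\quad Z_aZ_b\equiv0\pmod2&&\text{for }a\ne b,\\
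&y_j\equiv1+2\textstyle\sum_aG_j(a)Z_a\pmod4 .
\end{aligned}$$

In each congruence, reduce the coefficients by its modulus and introduce an unknown for the quotient, so that it becomes an equation of degree at most 2.

Represent each of the resulting $B$ unknowns by a block of $2n$ bits, as the number of ones minus $n$. For each pair of bits $x,x'$ add four variables, with equations

$$e_{00}+e_{01}+e_{10}+e_{11}=1,\qquad e_{10}+e_{11}=x,\qquad e_{01}+e_{11}=x'.$$

These force the new variables to be fixed quadratic polynomials in $x,x'$, with $e_{11}=xx'$. All our equations now become linear.

At a solution, $|y_jy'_j-T|<2^{4g+3}$, so $y_jy_j'=T$. Exactly one $Z_a$ is odd; call its index $z(x)$. As in Section 3, $y_j$ has sign $(-1)^{G_j(z(x))}$. Theorem 1 gives predicates $\psi_i$ of order at most 1 with property 1.

*The random inputs.* For each $y$ among the $y_j,y_j'$, take real parameters $v_0,\dots,v_{g-1}$, put $v_{-1}=0$, and set

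$$c_k=2v_k-v_{k-1}\quad(k<g),\qquad c_g=2^{-g}y-v_{g-1}.$$

Then $\sum_k2^kc_k=y$. If $y$ is an integer and $v_k\equiv y/2^{k+1}\pmod1$ for all $k$, then the $c_k$ are integers. With further parameters put $Z_a=2v_a$, and define the quotients by their equations. The vector of all $B$ unknowns is now a polynomial map $\Phi(v,y,y')$ of degree at most 2, where $v$ has $w=2Kg+2^m$ coordinates.

Choose $\alpha\in\{1,\dots,A\}^K$, $v^0\in\{1,\dots,L\}^w$ and $\omega$ uniformly and independently. For each $z$ put

$$t_j=(-1)^{G_j(z)}\rho^{\alpha_j},\qquad y_j=\rho^At_j,\qquad y_j'=\rho^At_j^{-1}.$$

Let $\theta\in[0,1)^w$ consist of the fractional parts required above, together with $\theta_z=1/2$ and $\theta_a=0$ for $a\ne z$. Then $c(z)=\Phi(v^0+\theta,y,y')$ is an integer solution of the equations. Its entries are bounded by an integer $r$ that is polynomial in $K,g,L$. Let $X_z$ be $X_\omega(c(z))$, with the forced values of the pair variables. Then $\psi(X_z)=z$. In particular each $\psi_i$ is nonconstant.

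*Property 2.* Let $P$ represent $\phi$ with degree at most $D$. Substituting for the pair variables gives a nowhere zero polynomial of degree at most $2D$ in the blocks. Take $Q_\omega$ from Lemma 11, so that $Q_\omega\circ\Phi$ has degree at most $4D$. We make three comparisons, regarding 0 as a possible sign.

First, $c(z)$ is independent of $\omega$. So, for each $z$, the numbers $P(X_z)$ and $Q_\omega(c(z))$ have the same sign, except with probability at most $4000BrD(n-r)^{-1/6}$.

Second, fix $z,\alpha,\omega$ and remove $\theta$ one coordinate at a time. On each coordinate line, $Q_\omega\circ\Phi$ either vanishes identically or has at most $4D$ roots. The intervals $[k,k+\theta_i]$, for integers $k$, are disjoint. So, except with probability at most $4Dw/L$, the sign of $Q_\omega(c(z))$ is that of

$$q(t)=Q_\omega\big(\Phi(v^0,\rho^At,\rho^At^{-1})\big).$$

This Laurent polynomial depends only on $\omega$ and $v^0$. Its exponents lie in $[-4D,4D]^K$.

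Third, fix $\omega$ and $v^0$, and suppose $q\ne0$. On each coordinate line, the convex function

$$\alpha\longmapsto\max_{q_\kappa\ne0}\big(\log_\rho|q_\kappa|+\kappa\cdot\alpha\big)$$

has at most $8D$ corners. Except with probability at most $16DK/A\le\varepsilon/3$, it is affine within distance 1 of the chosen $\alpha$ along every coordinate line through $\alpha$. In that case let $\kappa$ attain the maximum at $\alpha$, so that the slope in direction $j$ is $\kappa_j$. If $\lambda_j\ne\kappa_j$, moving one unit in direction $j$, with the sign of $\lambda_j-\kappa_j$, shows that $|q_\lambda t^\lambda|\le|q_\kappa t^\kappa|/\rho$. There are fewer than $\rho$ other terms. Hence $q(t)$ has the sign of $q_\kappa t^\kappa$ for every $z$.

Take

$$L=\lceil12\cdot2^mDw/\varepsilon\rceil,\qquad n=r+\big\lceil(12000\cdot2^mBrD/\varepsilon)^6\big\rceil.$$

With probability at least $1-\varepsilon$, no comparison fails for any $z$. Then $q\neq0$, because $P$ has no zero. Moreover $z\mapsto\phi(X_z)$ is a constant plus $\bigoplus_{\kappa_j\text{ odd}}G_j$, and so lies in $V$.

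Finally, $\log T$ is polynomially bounded in $KD/\varepsilon$, and $n$ is bounded by a fixed polynomial in $g$ and $KD/\varepsilon$. So $2^g\ge\max(T,n)$ holds for some $g$ polynomially bounded in $KD/\varepsilon$. The retina has size $O(B^2n^2)$, which proves the theorem. ∎
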